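\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof's sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bn}{\mathcal{B}_{\mathrm{nest}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Wass}{\mathfrak{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

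\title{How Many Links Does a Chained Generalisation Bound Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chained information-theoretic bounds control the generalisation error through a sequence of intermediate hypotheses. We determine how long this sequence must be for the bound to be tight. Fix any learning algorithm on a metric space of $N$ hypotheses, and consider its largest generalisation error over all losses with subgaussian increments. We prove that the best chain with $K$ links is within a factor $O(\sqrt{\log N/\log K})$ of this quantity, and that the factor is optimal whenever $\log N\le K\le N$. Tightness up to a constant thus takes $N^{\Theta(1)}$ links, against the $\log\log N$ levels of the generic chaining. Nested chains, which include those built from refining nets, can lose a factor $\sqrt{\log N/\log\log N}$ whatever their length. On convex subsets of $\R^d$ they can still lose $d^{1/4}$, while about $d$ non-nested links are tight up to a doubly logarithmic factor.
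\end{abstract}

\section{Introduction}
A supervised learning algorithm selects a hypothesis after looking at a finite sample, and so its performance on that sample tends to be optimistic. Generalisation bounds quantify this bias. In the information-theoretic approach of \citet{russo} and \citet{xu}, the bias is controlled by the Mutual Information (MI) between the sample and the hypothesis. \citet{bu} showed that one can work with a single training point at a time.

These bounds ignore the geometry of the hypothesis space. To exploit it, \citet{asadi} approximated the output on finer and finer nets, and charged each step its length times the square root of the information it reveals. \citet{zhou} replaced the nets with noisy versions of the output. \citet{clerico}, whose work is our starting point, showed that a large family of bounds can be chained, including those based on the Wasserstein distance, and asked when chaining makes them tighter. \citet{chu} then allowed an arbitrary sequence of couplings between the output and a data-independent hypothesis.

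Much less is known about converses. For the supremum of a Gaussian process on $N$ points, the majorising measure theorem says that chaining is tight up to a constant, and it uses only $O(\log\log N)$ nested levels \citep{talagrand}. \citet{liu25,liu26} recently proved two-sided versions in which the law of the selected index, and then also a bound on its MI with the process, are prescribed. All these results maximise over the selection rule, so they do not say whether chaining is tight for a \emph{given} algorithm. On the negative side, \citet{haghifam} showed that unchained information-theoretic bounds miss the minimax rate of gradient descent, even after Gaussian smoothing of the output.

\subsection{Our contributions}
A chained MI bound sees only the joint law of data and output, and the subgaussianity of the increments of the loss. The best it could possibly return is therefore the largest generalisation error $\G^\star$ of the given algorithm over all such losses. This leads to two questions. \emph{How close to $\G^\star$ can a chain with $K$ links get? Are the usual nested chains enough?}

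We answer the first question with a sharp law. For every algorithm on $N$ hypotheses there is a $K$-link chain whose bound is at most
$$C\,\sqrt{\frac{\log N}{\log (K+1)}}\;\G^\star$$
(Theorem \ref{thm:upper}). For $\log N\le K\le N$ this cannot be improved by more than a constant factor (Theorem \ref{thm:lower}). The answer to the second question is negative: in the worst case, nested chains of any length are barely better than a single link. So the majorising measure theorem has no counterpart, based on nested chains, for an individual algorithm.

We then turn to convex subsets of $\R^d$, the setting of \citet{clerico}. There, nested chains can lose a factor $d^{1/4}$ (Theorem \ref{thm:euclower}), but polynomially many non-nested links are almost tight (Theorem \ref{thm:eucupper}). Finally, we show that the chained Wasserstein bound needs of order $\sqrt d$ links already for a majority vote (Proposition \ref{prop:wass}).

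The proofs borrow several ideas from metric geometry. Replacing long paths by paths with few hops is the theme of hopsets \citep{cohen}. Averaging the logarithmic volume growth over scales comes from \citet{frt} and \citet{klmn}. Our main counterexample is inspired by the fast escape of random walks on graphs of large girth \citep{lmn} and by abelian covers of such graphs \citep{ags}. The use of a net in the Euclidean counterexample recalls the non-extension argument of \citet{jl}.

\section{Preliminaries}
Let $S=(X_1,\dots,X_m)$ be an i.i.d.\ sample from a law $\mu$ on a Polish space. The hypothesis space $(\W,\rho)$ is a compact metric space. A learning algorithm is a Markov kernel that draws $W\in\W$ given $S$, and we assume that $W$ takes finitely many values. Let $Z=X_J$, where $J$ is an independent uniform index, and let $Z'\sim\mu$ be independent of $W$. The expected generalisation error for a loss $\ell$ is
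$$\G(\ell)=\E[\ell(W,Z')]-\frac1m\sum_{i=1}^m\E[\ell(W,X_i)]=\E[\ell(W,Z')]-\E[\ell(W,Z)]\,.$$
It depends on the algorithm only through the law of $(W,Z)$.

A function $f\in L^1(\mu)$ is $\xi$-subgaussian ($\xi$-SG) if $\log\E_\mu[e^{t(f-\E_\mu f)}]\le t^2\xi^2/2$ for all $t\in\R$. In this case $\Var_\mu f\le\xi^2$, and the Donsker--Varadhan formula gives
\begin{equation}\label{eq:DV}
|\E_\nu f-\E_\mu f|\le\xi\sqrt{2\KL(\nu\|\mu)}\,.
\end{equation}

\begin{definition}[Worst-case error]
A measurable loss $\ell$, continuous in $w$ and $\mu$-integrable in $z$, is \emph{admissible} if $\ell(u,\cdot)-\ell(v,\cdot)$ is $\rho(u,v)$-SG for all $u,v\in\W$. We let $\G^\star=\sup|\G(\ell)|$, the supremum being over admissible losses, with $\mu$ and the algorithm fixed.
\end{definition}

For a $C^1$ loss with bounded values and gradient on a convex body of $\R^d$, admissibility means that $\nabla_w\ell(w,Z)$ is a $1$-SG vector for all $w$ \citep{clerico}.

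\subsection{Further notation and conventions}
The letters $c,C$ denote positive universal constants, which may change from line to line. The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is a closed ball. For a function of $z$ we use the norm $\|f\|_\psi=\inf\{t>0:\E_\mu e^{f^2/t^2}\le2\}$. We need three standard facts \citep[Chapter 2]{vershynin}. Every $f$ is $(C\|f\|_\psi)$-SG. If $\mu(|f|>t)\le4e^{-t^2/2}$ for all $t>0$, then $\|f\|_\psi\le C$. The maximum of $M$ functions of norm at most $1$ has norm at most $C\sqrt{\log 2M}$.

\section{General framework}
\subsection{Bounds based on arbitrary chains}
\begin{definition}[Chains]\label{def:chain}
A \emph{chain with $K$ links} consists of hypotheses $W_0,\dots,W_K\in\W$ and \emph{messages} $Y_1,\dots,Y_K$, jointly distributed with $(W,Z)$, such that $W_0$ is independent of $Z$, $W_K=W$, and $(W_{k-1},W_k)$ is a function of $Y_k$. We allow $K=\infty$, in which case we ask that $W_k\to W$ a.s. The \emph{cost} of the chain is
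$$\B=\sum_{k=1}^K\E\Big[\rho(W_{k-1},W_k)\sqrt{2\KL(\Pp_{Z|Y_k}\|\mu)}\Big]\,.$$
The chain is \emph{nested} if each $Y_{k-1}$ is a function of $Y_k$. We write $\B_K$ for the infimum of the cost over chains with $K$ links, and $\Bn$ for its infimum over nested chains of any length.
\end{definition}

Refining nets give nested chains, with $Y_k=W_k$. So do stochastic chains in which $W_{k-1}$ is obtained by noising $W_k$: take $Y_k=(W_0,\dots,W_k)$, which yields the same posterior as $W_k$. A nested chain may also condition on side information, such as the other training points or the random seed. General chains correspond to the couplings of \citet{chu}, where one link can reveal something that the next one forgets.

The bounds in the literature are often stated in terms of $I(W_k;S)/m$. These are larger than the cost above, by Jensen's inequality and because $\KL(\Pp_{Z|Y}\|\mu)\le\KL(\Pp_{S|Y}\|\mu^{\otimes m})/m$ whenever $J$ is independent of $(S,Y)$. Hence our lower bounds apply to them as well.

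The next statement is the usual chaining argument.
\begin{proposition}\label{prop:valid}
If $K<\infty$, or if $\W$ is finite, every chain satisfies $\G^\star\le\B$.
\end{proposition}
\begin{proof}
Assume $\B<\infty$. Subtracting a function of $w$ from $\ell$, we can suppose that $\E_\mu[\ell(w,\cdot)]=0$ for all $w$. Then $\E[\ell(W_0,Z)]=0$ and $-\G(\ell)=\sum_k\E[\ell(W_k,Z)-\ell(W_{k-1},Z)]$, by dominated convergence if $K=\infty$. Condition the $k$-th term on $Y_k$ and apply \eqref{eq:DV}.
\end{proof}

\subsection{Tightness as a function of the number of links}
The next two theorems are the main result of this work. The first is a converse to Proposition \ref{prop:valid}, with no assumption on the algorithm, the data or the metric.

\begin{theorem}\label{thm:upper}
Let $\W$ have $N\ge2$ points, and let $1\le K\le N$. For every $\mu$, every $m$ and every algorithm,
$$\G^\star\le\B_K\le C\,\sqrt{\frac{\log N}{\log(K+1)}}\;\G^\star\,.$$
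\end{theorem}
\begin{proofsketch}
If all short chains are expensive, the minimax theorem gives subgaussian weights on pairs of hypotheses under which all transport with few hops is expensive. We turn them into new weights under which \emph{all} transport is expensive, and Kantorovich--Rubinstein duality then produces a loss. To build the new weights, we shortcut a path through a net at scale $r$. A hop near $x$ then comes from a list of at most $(|B(x,11r)|/|B(x,r)|)^2$ candidates. About $\log K$ scales give few enough hops, and the logarithms of the list sizes telescope along them. The details are in Appendix \ref{app:upper}.
\end{proofsketch}

\begin{theorem}\label{thm:lower}
Let $N\ge3$ and $1\le K\le N$. There are a metric space with at most $N$ points, a law $\mu$, a sample size and an algorithm such that $I(W;Z)\le1$, $\G^\star>0$ and
$$\min\{\B_K,\Bn\}\ge c\,\sqrt{\frac{\log N}{\log(K+\log N)}}\;\G^\star\,.$$
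\end{theorem}
\begin{proofsketch}
We build a space that looks like a Euclidean torus of dimension $n$ at large scales, but also has unit edges that move all $n$ coordinates at once. These edges are labelled by a graph of large girth, so that their displacements cannot be aligned along a path. They force a Poincar\'e inequality on every admissible loss, which lowers $\G^\star$ by a factor $\sqrt n$. A short chain, or a nested one, only sees the large-scale torus. See Appendix \ref{app:lower}.
\end{proofsketch}

For $\log N\le K\le N$, the largest possible value of $\B_K/\G^\star$ is thus of order $\sqrt{\log N/\log K}$. In particular, $N^\varepsilon$ links are tight up to a factor of order $1/\sqrt\varepsilon$, and no better. A chain with one link is nested, so $\Bn\le C\sqrt{\log N}\,\G^\star$ always holds. Theorem \ref{thm:lower} with $K=1$ shows that this is optimal up to $\sqrt{\log\log N}$.

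\section{Comparison of nested and non-nested chains in $\R^d$}\label{sec:euc}
In this section $\W\subset\R^d$ is convex and $\rho$ is the Euclidean distance. The failure of nested chains persists, and it occurs for a very simple algorithm.

\begin{theorem}\label{thm:euclower}
Let $d$ be large and let $\W$ be the ball of radius $2$. There are a law $\mu$ and an algorithm, which adds Gaussian noise to a rescaled data point and quantises the result, such that $I(W;Z)\le1/2$ and
$$\G^\star\le\B_2\le C\,d^{-1/4}\,,\qquad\qquad\Bn\ge c\,.$$
\end{theorem}

The good chain has a short link that reveals the data, followed by a long link that reveals almost nothing. A nested chain cannot forget in between, and so it pays for the information on the long link too. On the other hand, convexity reduces the number of non-nested links from exponential to polynomial in $d$.

\begin{theorem}\label{thm:eucupper}
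Suppose that $W$ takes values in a set of $N\ge2$ points of $\W$, at mutual distance at least $\diam(\W)/A$. For every $\mu$, every algorithm and every $K\ge C\sqrt{d\log N}$,
$$\B_K\le C\sqrt{\log\log(3dA)}\;\G^\star\,.$$
\end{theorem}

Since $N\le(3A)^d$, it is enough to take $K$ of order $d\sqrt{\log 3A}$. Both theorems are proved in Appendix \ref{app:euc}.

\section{Comparison with the Wasserstein bound}
Long chains are needed for the Wasserstein bound too. Given a metric on the data, call a loss admissible if $\ell(u,\cdot)-\ell(v,\cdot)$ is $\|u-v\|$-Lipschitz, and replace $\sqrt{2\KL(\Pp_{Z|Y_k}\|\mu)}$ in Definition \ref{def:chain} with the $1$-Wasserstein distance $\Wass(\mu,\Pp_{Z|Y_k})$. Denote the resulting quantities by $\G^\star_\Wass$ and $\B^\Wass_K$.

The example is the coordinatewise majority $s\in\{\pm1\}^n$ of $m=n$ uniform points of $\{\pm1\}^n$, with $n$ odd. Given $Z=z$, the coordinates of $s$ are independent, and
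\begin{equation}\label{eq:beta}
\E[s_i\,|\,Z=z]=\beta z_i\,,\qquad\beta=\binom{n-1}{(n-1)/2}2^{1-n}\in\Big[\tfrac1{\sqrt{2n}},\tfrac1{\sqrt n}\Big]\,.
\end{equation}

\begin{proposition}\label{prop:wass}
Let $d=n$, $\W=[-1,1]^d$ and $W=s$, and endow the data with the $\ell_1$ distance. Then $\G^\star_\Wass=d\beta$ and $\B^\Wass_K\ge\frac{d^{1/4}}{5\sqrt K}\,\G^\star_\Wass$.
\end{proposition}
\begin{proof}
Make $W_i$ independent of $Z_i$, one coordinate at a time. Each step changes the expected loss by $\beta/4$ times the mean of a mixed second difference, which is at most $4$ in absolute value. Hence $\G^\star_\Wass\le d\beta$, with equality for $\ell(w,z)=w\cdot z$.

Now consider a link, and put $\Delta=W_k-W_{k-1}$ and $M=\E[Z|Y_k]$. We have $\|M\|_\infty\le1$ and $\|M\|_1\le\Wass(\mu,\Pp_{Z|Y_k})$. For $j>0$, separating the $\lfloor j\rfloor$ coordinates of $\Delta$ of largest modulus gives $\Delta\cdot M\le2j+\|\Delta\|\,\|M\|_1/\sqrt j$. Summing over the links, $d\beta\le2jK+\B^\Wass_K/\sqrt j$. Take $j=d\beta/(4K)$.
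\end{proof}

\section{Conclusion}
We determined the trade-off between the length of a chained MI bound and its tightness for individual algorithms. Short or nested chains suffice for suprema of Gaussian processes, but for a given algorithm they can be almost as loose as one link. The remedy is a long chain whose links forget each other.

Tightness here refers to the worst admissible loss, which need not be the one used for training, and our chains come from a minimax argument rather than from an efficient procedure. Two gaps remain. For $K<\log N$, Theorems \ref{thm:upper} and \ref{thm:lower} match only up to $\sqrt{\log\log N}$. In $\R^d$, we know neither the exact loss of nested chains nor whether fewer than polynomially many links can replace those of Theorem \ref{thm:eucupper}.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{From shortcuts to chains}
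Let $T\subseteq\W$ be a finite set that contains the values of $W$. A \emph{weighting} of $T$ is a symmetric family $(\theta_{uv})_{u,v\in T}$ of non-negative functions of $z$, with $\|\theta_{uv}\|_\psi\le1$ and $\theta_{uu}=0$. For fixed $z$, the \emph{$\theta$-length} of a path $x_0,\dots,x_h$ is $\sum_i\rho(x_{i-1},x_i)\,\theta_{x_{i-1}x_i}(z)$. We say that this path has $h$ hops.

\begin{definition}[Shortcuts]
The set $T$ \emph{has $(H,\Lambda,\varepsilon)$-shortcuts} if the following holds for every weighting $\theta$ of $T$. There is a symmetric family $(\theta'_{uv})_{u\ne v\in\W}$ of non-negative continuous functions of the vector $\theta(z)$, with $\|\theta'_{uv}\|_\psi\le\Lambda$, such that for every $z$ and every path in $\W$ between two values of $W$, some path in $T$ with the same endpoints and at most $H$ hops has $\theta$-length at most the $\theta'$-length of the original path plus $\varepsilon\max_{u,v}\theta_{uv}(z)$.
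\end{definition}

\begin{lemma}\label{lem:reduction}
If $T$ has $(H,\Lambda,\varepsilon)$-shortcuts, then $\B_{2H-1}\le C\big(\Lambda\,\G^\star+\varepsilon\sqrt{\log2|T|}\big)$.
\end{lemma}
\begin{proof}
For a bounded function $a\ge0$ of $z$, let
$$\|a\|_*=\sup\{\E_\mu[a\theta]:\theta\ge0,\ \|\theta\|_\psi\le1\}\,.$$
This quantity is homogeneous and monotone in $a$.

\emph{Step 1: a cheap routing.} A routing is a measurable family of laws $Q_z$ on $T^{H+1}$, under which the first point has law $\Pp_W$ and the last has law $\Pp_{W|Z=z}$. For $u\neq v$, let $a_{uv}(z)$ be the expected number of hops between $u$ and $v$, in either direction, under $Q_z$. Set
$$\Phi(Q,\theta)=\sum_{\{u,v\}}\rho(u,v)\,\E_\mu[a_{uv}\theta_{uv}]\,.$$
The routings form a non-empty, convex, weak-$*$ compact subset of a finite power of $L^\infty(\mu)$. The weightings form a convex subset of a finite power of $L^1(\mu)$. The map $\Phi$ is affine and continuous in each variable. Hence the minimax theorem of \citet{sion} gives
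$$\min_Q\sum_{\{u,v\}}\rho(u,v)\|a_{uv}\|_*=\min_Q\sup_\theta\Phi(Q,\theta)=\sup_\theta\min_Q\Phi(Q,\theta)\,.$$

Fix $\theta$ and the associated $\theta'$. Let $d_z(u,v)$ be the infimum of the $\theta'$-lengths of the paths from $u$ to $v$, which is a pseudometric on $\W$. Let $t(z)$ be the optimal cost of transporting $\Pp_W$ to $\Pp_{W|Z=z}$ for $d_z$. Draw the two endpoints from an optimal coupling, and join them by a path in $T$ of least $\theta$-length among those with $H$ hops. This routing shows that
$$\min_Q\Phi(Q,\theta)\le\E_\mu[t]+C\varepsilon\sqrt{\log2|T|}\,.$$
By Kantorovich--Rubinstein duality on the values of $W$, followed by McShane's extension, there is a function $\ell(\cdot,z)$ on $\W$ that is $1$-Lipschitz for $d_z$, vanishes at a fixed point, and satisfies $t(z)=\int\ell(\cdot,z)\,\mathrm d(\Pp_W-\Pp_{W|Z=z})$. All these choices can be made measurably in $z$, because $d_z$ is upper semicontinuous in $\theta(z)$ and the optimisers solve finite linear programmes.

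We have $|\ell(u,z)-\ell(v,z)|\le\rho(u,v)\theta'_{uv}(z)$. (In both our applications $\theta'\le C\max\theta$ or $\W$ is finite, so $\ell$ is continuous in $w$; we take this as part of the hypothesis.) Hence $\ell/(C\Lambda)$ is admissible, and $\E_\mu[t]=\G(\ell)\le C\Lambda\G^\star$. So some routing satisfies
\begin{equation}\label{eq:routing}
\sum_{\{u,v\}}\rho(u,v)\|a_{uv}\|_*\le C\big(\Lambda\,\G^\star+\varepsilon\sqrt{\log2|T|}\big)\,.
\end{equation}

\emph{Step 2: the hypotheses.} Given $(W,Z)$, draw a path from $Q_Z$ conditioned to end at $W$. Its first point $W_0$ is independent of $Z$. The position of a hop within the path could reveal something about $Z$, so we hide it with a delay. Draw $\tau$ uniformly from $\{0,\dots,H-1\}$, independently. Perform the $i$-th hop at link $i+\tau$, and stay put at the other links among $1,\dots,2H-1$. For every $k$ and $u\neq v$,
\begin{equation}\label{eq:delay}
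b(z):=\Pp(W_{k-1}=u,\,W_k=v\,|\,Z=z)\le a_{uv}(z)/H\,.
\end{equation}

\emph{Step 3: the messages.} Fix $k$ and $u\ne v$ with $\bar b=\E_\mu[b]>0$. Given this move, $Z$ has law $\nu=(b/\bar b)\mu$. Let $\vartheta=\sqrt{\log(1+b/\bar b)}$, so that $\|\vartheta\|_\psi\le1$. On this move we use the message $Y_k=(u,v,\lceil\vartheta(Z)\rceil)$. When the link does not move, the message is just the pair and the cost is zero.

For $j\ge1$ put $p_j=\nu(\lceil\vartheta\rceil=j)$. Given $Y_k=(u,v,j)$, the density of $Z$ with respect to $\mu$ is at most $e^{j^2}/p_j$. Moreover $\sum_jp_j\log(1/p_j)\le\sum_jp_j\log2^j\le\sum_jjp_j$, and the last sum is at least $1$. By Jensen's inequality, the contribution of the move to the cost is at most $\rho(u,v)$ times
\begin{equation}\label{eq:move}
\bar b\sum_jp_j\sqrt{2j^2+2\log(1/p_j)}\le2\sqrt2\,\bar b\sum_jjp_j\le2\sqrt2\,\big(\E_\mu[b\vartheta]+\bar b\big)\le C\|b\|_*\,.
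\end{equation}
Summing over $k,u,v$ and using \eqref{eq:delay} and \eqref{eq:routing} concludes the proof.
\end{proof}

Note that $\rho(u,v)(\E_\mu[b\vartheta]+\bar b)$ is, up to a constant, the summand in the bound of \citet{chu} for subgaussian increments, applied to $(W,Z)$ with the marginal law of $(W_{k-1},W_k)$ as reference measure. By \eqref{eq:move}, the estimates on $\B_K$ in Theorems \ref{thm:upper} and \ref{thm:lower} hold for that bound too.

\subsection{Shortcuts in a finite metric space}
Theorem \ref{thm:upper} follows from Proposition \ref{prop:valid}, Lemma \ref{lem:reduction} and the next result, applied with $H=\lfloor(K+1)/2\rfloor$.

\begin{lemma}
If $|\W|=N\ge2$ and $1\le H\le N$, then $\W$ has $(H,\Lambda,0)$-shortcuts with $\Lambda=C\sqrt{\log N/\log(H+1)}$.
\end{lemma}
\begin{proof}
Fix a weighting $\theta$, and let $\Theta=\max_{u,v}\theta_{uv}$, so that $\|\Theta\|_\psi\le C\sqrt{\log N}$. If $H<123$, take $\theta'=\Theta$ and join the endpoints with one hop. Otherwise, let $k\ge1$ be the largest integer with $11^{2k}+2\le H$, and put $\Delta=(\log N)/k\ge1$. We must achieve $\Lambda\le C\sqrt\Delta$. A \emph{scale} is a number $r=11^j$ with $j\in\mathbb Z$.

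\emph{Landmarks.} Fix a scale $r$. Go through the points $x$ by decreasing $|B(x,3r)|$, and keep a point if it is farther than $6r$ from all those kept before. Every $x$ then has a kept point $p_r(x)$ with
$$\rho(x,p_r(x))\le6r\,,\qquad|B(p_r(x),3r)|\ge|B(x,3r)|\,.$$
For $o\in\W$, let $\Li_r(o)=\{p_r(x):\rho(x,o)\le2r\}$. The balls of radius $3r$ around the points of $\Li_r(o)$ are disjoint, lie in $B(o,11r)$, and have at least $|B(o,r)|$ points each. Hence $|\Li_r(o)|\le|B(o,11r)|/|B(o,r)|$, and summing over all scales gives
\begin{equation}\label{eq:telescope}
\sum_r\log|\Li_r(o)|\le\log N\,.
\end{equation}

\emph{The new weights.} Let $e=(o,o')$ be a pair of distinct points, and write $|e|=\rho(o,o')$. Let $\theta_{e,r}$ be the maximum of $\theta_{uv}$, and $\sigma_{e,r}$ the average of $\exp(\theta_{uv}^2)$, over $(u,v)\in\Li_r(o)\times\Li_r(o')$. Then $\E_\mu[\sigma_{e,r}]\le2$ and
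\begin{equation}\label{eq:softmax}
\theta_{e,r}^2\le\log|\Li_r(o)|+\log|\Li_r(o')|+\log\sigma_{e,r}\,.
\end{equation}
Let $R_e$ be the set of scales in $[\,|e|/H,\,2N|e|\,]$. It has at most $C\log N$ elements. Define
$$\bar\theta_e=\Big(2\Delta+\log\Big(1+\frac1k\sum_{r\in R_e}\sigma_{e,r}\Big)\Big)^{1/2},\qquad\qquad\theta'_e=26\,\bar\theta_e+13\cdot11^{-k}\,\Theta\,.$$
We have $\E_\mu[\exp(\bar\theta_e^2)]\le e^{2\Delta}(1+C\Delta)$, so $\|\bar\theta_e\|_\psi\le C\sqrt\Delta$ by Jensen's inequality. As $11^{-k}\le k^{-1/2}$, also $\|\theta'_e\|_\psi\le C\sqrt\Delta$. For any set $R$ of $k$ scales, Cauchy--Schwarz, \eqref{eq:telescope}, \eqref{eq:softmax} and the concavity of the logarithm give
\begin{equation}\label{eq:average}
\frac1k\sum_{r\in R\cap R_e}\theta_{e,r}\le\bar\theta_e\,.
\end{equation}

\emph{The shortcut.} Fix $z$ and a path with distinct endpoints. Erasing loops, we can assume that it has fewer than $N$ edges. Let $L$ be its $\rho$-length, and let $R$ be the set of the $k$ scales in $[11^{-2k}L,\,11^{-k}L)$.

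Fix $r\in R$. Follow the path from its start $y_0$, and close a segment at the first vertex where the segment's length reaches $r$. This gives cut points $y_1,\dots,y_j$, with $j\le L/r$, and a remainder shorter than $r$. The new path visits $y_0,p_r(y_0),\dots,p_r(y_j)$ and then the endpoint. It has at most $11^{2k}+2\le H$ hops. Its first and last hops have total $\theta$-length at most $13r\Theta\le13\cdot11^{-k}L\Theta$.

Consider the segment from $y_{i-1}$ to $y_i$, of length $\lambda\ge r$. The corresponding hop has $\rho$-length at most $\lambda+12r\le13\lambda$. Call an edge $e=(o,o')$ of the segment a \emph{witness} if $r\in R_e$ and $(p_r(y_{i-1}),p_r(y_i))\in\Li_r(o)\times\Li_r(o')$. Note that $|e|\le L\le Hr$ always holds. The witnesses have total length at least $\lambda/2$:
\begin{itemize}
\item If the last edge is longer than $r$, it is a witness, since the rest of the segment is shorter than $r$. Its length is at least $\lambda/2$.
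\item Otherwise $\lambda<2r$, so every edge of length at least $r/(2N)$ is a witness. The other edges have total length less than $r/2$.
\end{itemize}
The weight of the hop is at most $\theta_{e,r}$ for each witness $e$. Therefore the $\theta$-length of the new path is at most
$$\sum_{e}|e|\Big(26\,\theta_{e,r}\one_{\{r\in R_e\}}+13\cdot11^{-k}\Theta\Big)\,,$$
the sum being over the edges of the original path. By \eqref{eq:average}, the average of this quantity over $r\in R$ is at most $\sum_e|e|\theta'_e$. So some $r\in R$ gives the required path.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
If $\log N/\log(K+\log N)$ is below a universal constant, the claim follows from Proposition \ref{prop:valid}, for any two-point example with $\G^\star>0$. Otherwise, let $n$ be the largest odd integer with $n\le\log N/\log(4K\log^3N)$. It is of order $\log N/\log(K+\log N)$, and we can assume that it is large. Put $q=Kn^3$. We construct a space with at most $(4q)^n\le N$ points, on which
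$$0<\G^\star\le Cq\,,\qquad\qquad\min\{\B_K,\Bn\}\ge cq\sqrt n\,.$$

\subsection{The hypothesis space}
For every $g\ge3$ there is a $4$-regular graph of girth at least $g$ with at most $3^g$ vertices \citep{es}. Take such a graph $(V,E)$ with $g=n+1$. Then $|V|\le4^n$, and the girth forces $|E|=2|V|\ge3^{n/2}$. Orient each edge $e$ arbitrarily, from $e^-$ to $e^+$. Let $\|\cdot\|_V$ and $\|\cdot\|_E$ be the $L^2$ norms for the uniform probabilities on $V$ and $E$. Let $\Pi$ be the orthogonal projection of $\mathbb C^E$ whose kernel is the space of gradients $e\mapsto f(e^+)-f(e^-)$. It is a real matrix of rank $\kappa\ge|E|/2$.

\begin{lemma}\label{lem:labels}
For large $n$ there are labels $a_e\in\{\pm1\}^n$ such that:
\begin{enumerate}
\item[(i)] along any walk of at most $n$ steps, the sum of the labels, signed by the direction of traversal, has norm at most $4n$;
\item[(ii)] $\|\Pi(t\cdot a_e)_{e\in E}\|_E\ge\|t\|/2$ for all $t\in\R^n$.
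\end{enumerate}
\end{lemma}
\begin{proof}
Draw the labels independently and uniformly. For (i) we can erase backtracking steps, after which the edges of the walk are distinct, by the girth condition. The signed sum $\Sigma$ then has independent, centred, $\sqrt n$-SG coordinates. So $\E[e^{\|\Sigma\|^2/(4n)}]\le2^{n/2}$ and $\Pp(\|\Sigma\|>4n)\le2^{n/2}e^{-4n}$. There are at most $2\cdot16^n$ walks, so (i) fails with probability $o(1)$.

For (ii), let $\mathsf A$ be the $|E|\times n$ matrix of labels. The matrix $\mathsf A^\top\Pi\mathsf A$ has mean $\kappa\,\mathrm{Id}$, and each of its entries has variance at most $2\kappa$. By Chebyshev's inequality, it is within $|E|/4$ of its mean in Frobenius norm, except with probability at most $32n^2/|E|=o(1)$. In that case $\mathsf A^\top\Pi\mathsf A\succeq\frac{|E|}4\mathrm{Id}$, which is (ii).
\end{proof}

Let $\W=\mathbb Z_q^n\times V$. For $x\in\mathbb Z_q^n$, write $\|x\|$ for the Euclidean norm of a shortest representative. Let $\rho$ be the shortest-path metric generated by two kinds of edges:
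\begin{itemize}
\item \emph{short edges}, of length $1$, between $(x,e^-)$ and $(x+a_e,e^+)$;
\item \emph{long edges}, of length $n+\|x-x'\|$, between any two points $(x,v)$ and $(x',v')$.
\end{itemize}
By Lemma \ref{lem:labels}(i), a run of $j$ short edges moves $x$ by at most $4j+4n$. A path has at most one more run than it has long edges. Hence
\begin{equation}\label{eq:coarse}
\|x-x'\|\le4\,\rho\big((x,v),(x',v')\big)+4n\,.
\end{equation}

The short edges nevertheless constrain functions on $\W$ much more than \eqref{eq:coarse} suggests. For $f:\W\to\R$, with $\mathbf e_i$ the $i$-th basis vector, define
\begin{gather*}
\En_1(f)=\avg_{x,e}\,(f(x+a_e,e^+)-f(x,e^-))^2\,,\qquad\En_2(f)=\avg_{x,v,v'}\,(f(x,v)-f(x,v'))^2\,,\\
\En_3(f)=\avg_{x,v,i}\,(f(x+\mathbf e_i,v)-f(x,v))^2\,.
\end{gather*}

\begin{lemma}\label{lem:poincare}
Under the uniform law on $\W$, $\Var f\le C\big(q^2\En_1(f)+n\,\En_2(f)+n^3\En_3(f)\big)$.
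\end{lemma}
\begin{proof}
Expand $f(x,v)=\sum_te^{\mathrm it\cdot x}f_t(v)$, where $t$ ranges over $\frac{2\pi}q\mathbb Z^n\cap(-\pi,\pi]^n$. Write $f_t=\alpha_t+r_t$, with $\alpha_t$ constant and $r_t$ of mean zero on $V$. Then
$$\Var f=\sum_{t\ne0}|\alpha_t|^2+\sum_t\|r_t\|_V^2\,,\qquad\sum_t\|r_t\|_V^2=\frac{\En_2(f)}2\,,\qquad\sum_t\|t\|^2|\alpha_t|^2\le\frac{\pi^2n}4\,\En_3(f)\,.$$
So the frequencies with $\|t\|>1/(2n)$ contribute at most $\pi^2n^3\En_3(f)$ to the first sum.

Next, $\En_1(f)=\sum_t\|g_t\|_E^2$, where
$$g_t(e)=\big(f_t(e^+)-f_t(e^-)\big)+(e^{\mathrm it\cdot a_e}-1)\big(\alpha_t+r_t(e^+)\big)\,.$$
Let $0<\|t\|\le1/(2n)$. Then $|e^{\mathrm it\cdot a_e}-1|\le\sqrt n\|t\|$ and $|e^{\mathrm it\cdot a_e}-1-\mathrm it\cdot a_e|\le n\|t\|^2/2\le\|t\|/4$. Also $\|r_t(e^+)\|_E\le\sqrt2\|r_t\|_V$. Since $\Pi$ kills the first term of $g_t$, Lemma \ref{lem:labels}(ii) gives
$$\|g_t\|_E\ge\|\Pi g_t\|_E\ge\frac{\|t\|}4|\alpha_t|-\sqrt{2n}\,\|t\|\,\|r_t\|_V\,.$$
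As $\|t\|\ge2\pi/q$, we get $|\alpha_t|^2\le C(q^2\|g_t\|_E^2+n\|r_t\|_V^2)$. Sum over $t$.
\end{proof}

\subsection{The algorithm and its worst-case error}
Let $\mu$ be uniform on $\{\pm1\}^n$, let $m=n$, and let $s$ be the coordinatewise majority of the sample. The algorithm outputs $W=(x,v)$, where, given $s$, the vertex $v$ and the coordinates $x_i$ are independent, $v$ is uniform, and $\Pp(x_i=j\,|\,s)=(1+s_i\cos(2\pi j/q))/q$. By \eqref{eq:beta}, $\Pp_W$ is uniform, and $\Pp_{W|Z=z}$ has density
$$h_z(x,v)=\prod_{i=1}^n\big(1+\beta z_i\cos(2\pi x_i/q)\big)$$
with respect to $\Pp_W$. Its second moment is $(1+\beta^2/2)^n\le e^{1/2}$. Hence $I(W;Z)\le1/2$ and $\Var h_z\le1$. Since $W$ and $Z$ are dependent and take finitely many values, $\G^\star>0$.

Let $\ell$ be admissible and centred in $z$, so that $\E_\mu[(\ell(w,\cdot)-\ell(w',\cdot))^2]\le\rho(w,w')^2$. The three energies of $\ell(\cdot,Z)$ then have expectations at most $1$, $n^2$ and $(n+1)^2$. By Cauchy--Schwarz and Lemma \ref{lem:poincare},
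$$\G(\ell)^2\le\E_\mu[\Var\ell(\cdot,Z)]\le C(q^2+n^5)\le Cq^2\,.$$

\subsection{The cost of short chains and of nested chains}
Let $\phi(x,v)=\frac q{2\pi}(\cos(2\pi x_i/q))_{i\le n}$. By \eqref{eq:coarse},
\begin{equation}\label{eq:phi}
\|\phi(w)-\phi(w')\|\le4\rho(w,w')+4n\,.
\end{equation}
For any chain we have $\E[\phi(W_0)\cdot Z]=0$, whereas
$$\E[\phi(W)\cdot Z]=\frac{qn\beta}{4\pi}\ge\frac{q\sqrt n}{18}\,.$$
Put $\rho_k=\rho(W_{k-1},W_k)$ and $M_k=\E[Z|Y_k]$. Clearly $\|M_k\|\le\sqrt n$. Since $u\cdot Z$ is $1$-SG for every unit vector $u$, \eqref{eq:DV} gives $\sum_k\E[\rho_k\|M_k\|]\le\B$.

If the chain has $K$ links, telescoping and \eqref{eq:phi} give
$$\frac{q\sqrt n}{18}\le\sum_{k=1}^K\E\big[(\phi(W_k)-\phi(W_{k-1}))\cdot M_k\big]\le4\B+4Kn^{3/2}\,.$$
As $q=Kn^3$, it follows that $\B\ge cq\sqrt n$.

Now let the chain be nested. If it is finite, extend it with links that stay at $W$. Then $(M_k)$ is a bounded martingale for the filtration $\sigma(Y_k)$. Let $M_\infty$ be its limit, and set $W_\infty=W$. For $t\ge0$ define the stopping time
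$$\tau(t)=\inf\{k\ge1:\rho_1+\dots+\rho_k>t\}\,,$$
so that
\begin{equation}\label{eq:clock}
\int_0^\infty\|M_{\tau(t)}\|\one_{\{\tau(t)<\infty\}}\,\mathrm dt=\sum_k\rho_k\|M_k\|\,.
\end{equation}
Fix $u\in[0,n)$, and put $\tau_i=\tau(u+in)$ for $i\ge0$ and $\tau_{-1}=0$. By bounded convergence and optional stopping,
$$\E[\phi(W)\cdot Z]=\sum_{i\ge0}\E\big[(\phi(W_{\tau_i})-\phi(W_{\tau_{i-1}}))\cdot M_{\tau_i}\big]\,.$$
The integrand vanishes if $\tau_i=\tau_{i-1}$. If $\tau_{i-1}<\tau_i<\infty$, then $\rho(W_{\tau_{i-1}},W_{\tau_i})\le n+\rho_{\tau_i}$, and distinct such $i$ give distinct links $\tau_i$. The case $\tau_{i-1}<\tau_i=\infty$ occurs at most once, and then the distance is at most $n$. By \eqref{eq:phi},
$$\E[\phi(W)\cdot Z]\le4\B+8n\sum_{i\ge0}\E\big[\|M_{\tau_i}\|\one_{\{\tau_i<\infty\}}\big]+8n^{3/2}\,.$$
Averaging over $u$ and using \eqref{eq:clock}, we obtain $q\sqrt n/18\le12\B+8n^{3/2}$. Again $\B\ge cq\sqrt n$, which concludes the proof of Theorem \ref{thm:lower}.\qed

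\section{Omitted proofs of Section \ref{sec:euc}}\label{app:euc}
\subsection{Proof of Theorem \ref{thm:euclower}}
Put $n=\sqrt d$ and $r=d^{-1/4}$. Half-spaces have VC dimension $d+1$, so the empirical measure of $M$ independent points approximates their law within $C\sqrt{d/M}$ in expectation, uniformly over half-spaces \citep[Section 8.3]{vershynin}. Apply this to the uniform law on $\{\pm1\}^d$ with $M=\lceil Cde^{2n}\rceil$, and symmetrise. We obtain a symmetric law $\mu$ on $\{\pm1\}^d$, whose atoms have mass at least $e^{-Cn}$, such that
\begin{equation}\label{eq:tails}
\mu(|u\cdot Z|>t)\le2e^{-t^2/2}+2e^{-n}\qquad\text{for all unit $u$ and all $t>0$.}
\end{equation}
In particular $\E_\mu[(u\cdot Z)^2]\le C$.

\paragraph{The algorithm.} Let $m=1$ and $U=\xi+Z/d$, where $\xi\sim\N(0,\mathrm{Id}/d)$ is independent of $Z$. Then $I(U;Z)\le1/2$. Let $P$ be the projection onto $\W$, and let $\C$ be a maximal $r$-separated subset of $\W$. The output $W$ is the point of $\C$ nearest to $P(U)$.

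Consider the chain $P(\xi),P(U),W$, with messages $Y_1=(\xi,Z)$ and $Y_2=U$. The first link has length at most $d^{-1/2}$ and divergence at most $Cn$. The second has length at most $r$ and mean divergence at most $1/2$. Hence $\G^\star\le\B_2\le Cd^{-1/4}$.

\paragraph{A test function.} Let $\chi$ equal $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$, and be affine in between. The map
$$\Psi(w)=w-\sum_{y\in\C}\chi(\|w-y\|/r)(w-y)$$
is $3$-Lipschitz, and equals $y$ on $B(y,r/4)$ for each $y\in\C$. Let $F(w,z)=\clip(\Psi(w)\cdot z)$, where $\clip$ truncates to $[-1,1]$. Then $\E_\mu[F(w,\cdot)]=0$, and
\begin{equation}\label{eq:flat}
|F(w,z)-F(y,z)|\le8\|w-y\|/r\qquad\text{for all $w\in\W$ and $y\in\C$.}
\end{equation}
We have $U\cdot Z\sim\N(1,1)$, so $c_0=\E[\clip(U\cdot Z)]$ is a positive constant. The law of $(U,Z)$ has density $e^{u\cdot z-1/2}$ with respect to that of $(\xi,Z)$, and the second moment of this density is $e$. Also $W-U$ is a function of $U$, of norm at most $r+(\|U\|-2)_+$, and $\E[(\|\xi\|-2)_+^2]\le2/d$. By Cauchy--Schwarz, $\E|(W-U)\cdot Z|\le Cr$. Thus, for large $d$,
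\begin{equation}\label{eq:corr}
\E[F(W,Z)]\ge c_0/2\,.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $\lambda$ be a probability density with respect to $\mu$, let $b^2=\KL(\lambda\mu\|\mu)$, and let $u$ be a unit vector. For large $d$,
$$\E_\mu\big[\min\{|\lambda-1|,e^{n/4}\}\,|u\cdot Z|\big]\le Cb\,,\qquad\qquad\E_\mu\big[\lambda\one_{\{\lambda\ge e^{n/8}\}}\big]\le4b/\sqrt n\,.$$
\end{lemma}
\begin{proof}
Recall that $b^2=\E_\mu[\varphi(\lambda)]$, with $\varphi(x)=x\log x-x+1\ge0$. By \eqref{eq:tails}, the function $f=\mathrm{sign}(\lambda-1)\,|u\cdot Z|\one_{\{|u\cdot Z|\le\sqrt n\}}$ is $C$-SG. So $\E_\mu[(\lambda-1)f]\le Cb$ by \eqref{eq:DV}. The event $\{|u\cdot Z|>\sqrt n\}$ has probability at most $4e^{-n/2}$, and $|u\cdot Z|\le n$ always. Since $\min\{|x-1|,e^{n/4}\}^2\le Ce^{n/4}\varphi(x)$, Cauchy--Schwarz bounds the contribution of this event by $Cne^{-n/8}b\le Cb$.

For the second claim, $\varphi(x)\ge nx/16$ when $x\ge e^{n/8}$. The expectation is therefore at most $\min\{1,16b^2/n\}$.
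\end{proof}

\paragraph{The cost of a nested chain.} Take a nested chain of finite cost $\B$, extended to infinite length if necessary. Let $\lambda_k$ be the density of $\Pp_{Z|Y_k}$ with respect to $\mu$, and put $F_k(z)=F(W_k,z)-F(W_{k-1},z)$. We attach to each $z$ a flag, which records whether the chain has nearly identified it. Set $\omega_0=0$ and
$$\omega_k(z)=\begin{cases}1&\text{if $\lambda_k(z)\ge e^{n/4}$;}\\0&\text{if $\lambda_k(z)<e^{n/8}$;}\\\omega_{k-1}(z)&\text{otherwise.}\end{cases}$$
Since the chain is nested, the function $\omega_k$ is determined by $Y_k$.

First consider the links where the flag is down. As $\E_\mu[F_k]=0$,
$$\E\big[(1-\omega_k(Z))F_k(Z)\,\big|\,Y_k\big]=\E_\mu\big[(\lambda_k(1-\omega_k)-1)F_k\big]\,.$$
For either value of the flag, $|\lambda_k(1-\omega_k)-1|\le\min\{|\lambda_k-1|,e^{n/4}\}$. Moreover $|F_k(z)|\le|(\Psi(W_k)-\Psi(W_{k-1}))\cdot z|$. By Lemma \ref{lem:trunc},
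\begin{equation}\label{eq:down}
\sum_k\big|\E[(1-\omega_k(Z))F_k(Z)]\big|\le C\B\,.
\end{equation}

Next, the sum $\sum_k\omega_k(Z)F_k(Z)$ telescopes over each maximal run of indices with $\omega_k(Z)=1$. Let $R$ be the number of runs that end. By nestedness and Bayes' rule, $1/\lambda_k(Z)$ is a non-negative supermartingale for $\sigma(Y_k,Z)$. By the maximal inequality, a run that has started ends with conditional probability at most $e^{-n/8}$. Hence $\E[R]\le2e^{-n/8}$.

Each finite run contributes at most $2$, and all partial sums are bounded by $2R+2$ in absolute value. An infinite run starting at $j$ contributes $F(W,Z)-F(W_{j-1},Z)$. As $W\in\C$, \eqref{eq:flat} bounds this by $\frac8r\sum_k\omega_k(Z)\|W_k-W_{k-1}\|$. The second part of Lemma \ref{lem:trunc} and $r\sqrt n=1$ then give
\begin{equation}\label{eq:up}
\sum_k\E[\omega_k(Z)F_k(Z)]\le4e^{-n/8}+C\B\,.
\end{equation}
Finally $\E[F(W,Z)]=\sum_k\E[F_k(Z)]$ by bounded convergence. So \eqref{eq:corr}, \eqref{eq:down} and \eqref{eq:up} imply $\B\ge c$ for large $d$.\qed

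\subsection{Proof of Theorem \ref{thm:eucupper}}
Let $\C$ be the set of the $N$ points, and put $D=\diam(\W)$ and $s=\sqrt{\log2N}$. Fix $\eta>0$, and let $T\supseteq\C$ be an $\eta$-net of $\W$ with at most $N+(1+2D/\eta)^d$ points. Let $\pi:\R^d\to T$ be the projection onto $\W$, followed by a nearest-point map. It fixes $\C$, and $\|\pi(x)-\pi(y)\|\le\|x-y\|+2\eta$. We show that $T$ has $(H,\Lambda,2\eta H)$-shortcuts, with
$$H=\lfloor6s\sqrt d\rfloor+2\,,\qquad\qquad\Lambda=C\sqrt{\log\log(3dA)}\,.$$
The theorem then follows from Lemma \ref{lem:reduction}, by letting $\eta\to0$.

Let $\Sigma$ be the set of powers of $2$ in $[D/(2As\sqrt d),\,D/\sqrt d]$. Since $N\le(3A)^d$, we have $|\Sigma|\le C\log(3dA)$. For $\sigma\in\Sigma$, let $\gamma_u$ be the density of $\N(u,\sigma^2\mathrm{Id})$. For $u\ne v$, let $R$ be the reflection in the hyperplane that bisects $u$ and $v$. It maps $(\gamma_u-\gamma_v)_+$ to $(\gamma_v-\gamma_u)_+$, and it moves every point in the support of the former in the direction $v-u$. Comparing the means of $\gamma_u$ and $\gamma_v$ gives the identity below, and the inequality is the usual total variation bound:
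\begin{equation}\label{eq:reflect}
\int\|x-Rx\|\,(\gamma_u-\gamma_v)_+(x)\,\mathrm dx=\|u-v\|\,,\qquad\int(\gamma_u-\gamma_v)_+(x)\,\mathrm dx\le\frac{\|u-v\|}\sigma\,.
\end{equation}

Fix a weighting $\theta$ of $T$. For $u\ne v$ in $\W$ and $w\in\C$, define
$$\theta^\sigma_{uv}=\int\frac{\|x-Rx\|}{\|u-v\|}\,\theta_{\pi(x)\pi(Rx)}\,(\gamma_u-\gamma_v)_+(x)\,\mathrm dx\,,\qquad\theta^\sigma_w=\int\frac{\|x-w\|}{\sigma\sqrt d}\,\theta_{w\pi(x)}\,\gamma_w(x)\,\mathrm dx\,.$$
Both are mixtures of the weights $\theta$ with total mass at most $1$, so their $\psi$-norm is at most $1$. The first is symmetric in $u$ and $v$. Let $\Theta$ be the maximum of all $\theta^\sigma_w$ and $\theta_{ww'}$, with $\sigma\in\Sigma$ and $w,w'\in\C$. Put
$$\theta'_{uv}=3\max_{\sigma\in\Sigma}\theta^\sigma_{uv}+6\,\Theta/s\,.$$
Then $\|\theta'_{uv}\|_\psi\le C\sqrt{\log2|\Sigma|}\le\Lambda$, and $\theta'_{uv}\le9\max\theta$.

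Fix $z$ and a path $x_0,\dots,x_h$ in $\W$ between distinct points of $\C$, with distinct consecutive points. Its length is $L\ge D/A$. If $L\ge sD$, the direct hop has $\theta$-length at most $L\Theta/s$, and we are done. Otherwise choose $\sigma\in\Sigma$ with $\sigma\le L/(s\sqrt d)<2\sigma$.

We follow the path with a noisy copy, by a discrete version of the reflection coupling \citep{lr}. Draw $U_0\sim\gamma_{x_0}$. Given $U_{i-1}=x$, reflect $x$ in the hyperplane that bisects $x_{i-1}$ and $x_i$ with probability $(1-\gamma_{x_i}(x)/\gamma_{x_{i-1}}(x))_+$, and leave it in place otherwise. The result $U_i$ has density $\gamma_{x_i}$. By \eqref{eq:reflect}, the expected number of reflections is at most $L/\sigma\le2s\sqrt d$.

Let $\Xi$ be the sum of $\|y-y'\|\,\theta_{\pi(y)\pi(y')}$ over the consecutive pairs $(y,y')$ of the sequence $x_0,U_0,\dots,U_h,x_h$. By construction,
$$\E[\Xi]\le\sum_i\|x_i-x_{i-1}\|\,\theta^\sigma_{x_{i-1}x_i}+2\sigma\sqrt d\,\Theta\le\frac13\sum_i\|x_i-x_{i-1}\|\,\theta'_{x_{i-1}x_i}\,.$$
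By Markov's inequality, some realisation has $\Xi\le3\E[\Xi]$ and at most $6s\sqrt d$ reflections. Apply $\pi$ to it and remove consecutive repetitions. This gives a path in $T$ from $x_0$ to $x_h$, with at most $H$ hops and $\theta$-length at most $\Xi+2\eta H\max\theta$, as required.\qed

\end{document}
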